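\documentclass[11pt]{article}
\usepackage{fullpage,mathptmx,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,paralist}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\mar}{\operatorname{mar}}
\newcommand{\edge}{\operatorname{edge}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Square-Root Law for the Communication Cost of\\ Hard-Margin Multiple Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study hard-margin Multiple Kernel Learning (MKL) when $n$ examples are split arbitrarily among $k$ machines that share randomness.
Suppose that some convex combination of $m$ kernels, each bounded by $1$, has margin $\gamma$.
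We show that the machines can agree on a classifier with no training error using $\tO(k(\sqrt m/\gamma+1/\gamma^2))$ bits, in any feature dimension.
Here $\tO$ hides powers of $\log(kmn/\gamma)$.
The earlier bounds known to us are at least linear in $m$.
For $\gamma$ below an absolute constant and $2\le k\le\sqrt m/\gamma$, we prove a worst-case lower bound that matches up to these logarithms and holds for classifiers of any form.
For two machines and such $\gamma$ we also determine the cost of learning the kernel weights.
Uniform weights give margin $\gamma/\sqrt m$ for free, whereas any margin $\beta$ between a large constant times $\gamma/\sqrt m$ and $\gamma/2$ costs $\widetilde\Theta(\sqrt m/\gamma+1/\gamma^2+m\beta^2/\gamma^2)$ bits.
\end{abstract}

\section{Introduction}

Multiple kernel learning selects a combination of $m$ base kernels while it trains a classifier~\cite{lanckriet}.
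Moeller, Raman, Saha and Venkatasubramanian~\cite{moeller} treat it as the search for the kernel that puts two polytopes farthest apart, and solve it on one machine by multiplicative weights.
They close by proposing to shard the computation in the bulk synchronous parallel model~\cite{valiant}.
Arithmetic divides easily among the shards, but it is less clear how much the machines must say to each other.
When the kernels look at different features, a single support vector takes $\Omega(m)$ bits to send.
It is tempting to conclude that $\Omega(m)$ bits are necessary: only one kernel may be useful, and a machine that holds only one class cannot tell which.

In this paper we show that, for a fixed margin and a fixed number of machines, the true cost of finding a classifier is about $\sqrt m$ bits.
The reason is a second use for the \emph{uniform} kernel, the usual baseline for MKL.
Take the current pair of points in the two polytopes.
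If they are far apart under the uniform kernel, then that kernel supplies a cheap step.
If they are close, then few base kernels can separate them well, and a short sketch finds those that do.

Assume that the kernels are bounded by $1$, that some combination has margin at least $\gamma$, and that the $k$ machines share randomness. The resulting protocol
\begin{inparaenum}[(a)]
\item gives all machines a common classifier with no training error, using $\tO(k(\sqrt m/\gamma+1/\gamma^2))$ bits,
\item finds kernel weights of any margin $\beta\le\gamma/2$ with $\tO(km\beta^2/\gamma^2)$ further bits, and
\item allows any partition of the data and any feature dimension
\end{inparaenum}
(Theorem~\ref{thm:upper}).
The best bound that we can extract from earlier work is $\tO(km/\gamma^2)$.
In particular, $1/\gamma^2$ kernels cost no more than one, up to logarithms.

We then prove that these costs are optimal in the worst case, up to logarithms, when $\gamma$ is below an absolute constant. Specifically,
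\begin{inparaenum}[(a)]
\item for $2\le k\le\sqrt m/\gamma$, the first bound cannot be improved even if the classifier is an arbitrary function and may err on a third of the data (Theorem~\ref{thm:class}), and
\item for $k=2$, all three terms are necessary for learning weights of margin $\beta\in[C_0\gamma/\sqrt m,\gamma/2]$, where $C_0$ is a constant (Theorem~\ref{thm:weights}).
\end{inparaenum}
The second result shows a jump.
The guarantee of the uniform kernel is free, but improving it by the factor $C_0$ already costs as much as finding a classifier.
Our measure throughout is the number of bits. We make no claim of optimality for the number of rounds.

\section{Related Work}

The communication cost of learning from arbitrarily partitioned data was studied by Daum\'e et al.~\cite{daume} and Balcan et al.~\cite{balcan}.
Their protocols, based on boosting and on mistake bounds, exchange a small number of examples or weight vectors.
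Later work gives bounds in terms of the number of transmitted examples or the dimension~\cite{kane,bkms,vww}.
For MKL, the dimension and the length of one example can both be $m$ or more.

For a single kernel, Clarkson, Hazan and Woodruff~\cite{chw} showed that multiplicative weights over the examples needs only a one-coordinate random estimate of the current hyperplane.
Our forward step is a distributed form of their idea.
Jin, Huang and Li~\cite{jin} gave a distributed saddle-point method for the SVM.
After a random projection, such primal-dual methods cost $\tO(k/\gamma^2)$ bits, and we do not claim the case $m=1$ as new.
Applied to the uniform kernel, whose margin can be as small as $\gamma/\sqrt m$, they give the bound $\tO(km/\gamma^2)$ quoted above.

Heavy-hitter sketches~\cite{ccf} have been used to compress gradients~\cite{ivkin}.
Acharya et al.~\cite{acharya} learn $\ell_1$-bounded linear models from i.i.d.\ data with communication logarithmic in the dimension, provided that the examples are bounded in $\ell_q$ for a fixed $q<\infty$.
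MKL with one linear kernel per feature has $q=\infty$.
In that geometry, lower bounds for finding a hidden coordinate from few samples per machine are known~\cite{shamir,bgmnw}.

Our Lemma~\ref{lem:hidden} is a bound of this type.
Its proof combines the Hellinger argument of Bar-Yossef et al.~\cite{bjks} for the gap $\ell_\infty$ problem with the Fisher information bound of Barnes, Han and \"Ozg\"ur~\cite{bho}.
The term $m\beta^2/\gamma^2$ is the analogue of the gap $\ell_\infty$ bound.
Lemma~\ref{lem:list} is related to the cost of detecting Gaussian correlation~\cite{hadar}.
To our knowledge, the square-root upper bound, its optimality, and the construction of Section~\ref{sec:weights} that hides noise inside a polytope are new.

\section{Background}

\paragraph{Notation.}
All norms are Euclidean unless marked.

\begin{center}\footnotesize
\begin{tabular}{cl}
$m,\ n,\ k$ & number of kernels, bound on the number of examples, number of machines\\
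$\Delta_m$ & the simplex of kernel weights\\
$L$ & $\lceil\ln(3kmn/\gamma)\rceil$\\
$\tO,\ \widetilde\Theta$ & bounds up to a fixed power of $L$
\end{tabular}
\end{center}

\paragraph{The geometry of MKL.}
Kernel $i$ is $\kappa_i(x,x')=\ip{\phi_i(x)}{\phi_i(x')}$, where $\phi_i$ maps into the unit ball of $\R^d$.
The maps $\phi_i$ are known to everyone, and $d$ is arbitrary.
The examples are $(x_j,y_j)$ with $y_j=\pm1$, and both labels occur.
Let $\A$ be the set of nonnegative weightings $\alpha$ of the examples that give each class total weight $1/2$. Put
\[
u_i(\alpha)=\sum_j\alpha_jy_j\phi_i(x_j),\qquad
\|u(\alpha)\|_\mu=\Big(\sum_i\mu_i\|u_i(\alpha)\|^2\Big)^{1/2},\qquad
\mar(\mu)=\min_{\alpha\in\A}\|u(\alpha)\|_\mu .
\]
Then $\|u_i(\alpha)\|\le1$.
The number $\mar(\mu)$ is half the distance between the convex hulls of the two classes under the kernel $\sum_i\mu_i\kappa_i$, which is its SVM margin~\cite{bennett}.
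MKL maximizes it over $\mu\in\Delta_m$.

We are given $\gamma\in(0,1]$, and call an input \emph{$\gamma$-separable} if $\max_\mu\mar(\mu)\ge\gamma$. For such an input,
\begin{equation}\label{eq:promise}
\max_i\|u_i(\alpha)\|\ge\gamma\qquad\text{for every }\alpha\in\A .
\end{equation}
In particular, uniform weights have margin at least $\gamma/\sqrt m$.
For a real function $h$ we write $\edge(\alpha,h)=\sum_j\alpha_jy_jh(x_j)$.

\paragraph{Sharded data.}
Each machine holds some of the examples and has a link to a coordinator, which holds none.
All parties see a common random source.
A machine sees only its own link, and the bits already sent on a link determine who speaks next on it.
The cost of a protocol is the worst-case total number of bits.
We consider two tasks on $\gamma$-separable inputs.
\begin{itemize}
\item Produce a \emph{common classifier}, meaning one that can be decoded from the shared randomness and the bits on any single link, with small training error.
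\item Produce \emph{weights} $\mu\in\Delta_m$ at the coordinator with $\mar(\mu)\ge\beta$.
\end{itemize}

\section{Our Algorithm}

\paragraph{Overview.}
As in~\cite{moeller}, a \emph{forward} step chooses a weighting $\alpha^t$ of the examples and a \emph{backward} step reweights the kernels.
The backward step of~\cite{moeller} uses the norms of all $m$ accumulated vectors in every iteration, which we cannot afford.
We make two changes.
First, we reweight kernels only when $\alpha^t$ gives distance $O(\delta)$ under the uniform kernel, for a parameter $\delta$, so that the vectors to be sketched are short.
Second, kernel weights only increase, in discrete jumps, so that rough knowledge of the norms suffices.

Fix $\delta\in[\gamma/m,\gamma]$ and a large constant $C$, and set
\[
T=\lceil CL^2/\delta^2\rceil,\qquad R=\frac{\gamma T}{2000\ln(em)},\qquad r=\frac R{20},\qquad \psi(v)=\sqrt{\|v\|^2+r^2}.
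\]
Then $\ln T=O(L)$ and $R\ge100/\delta$.
The uniform kernel has feature map $\Phi=m^{-1/2}(\phi_1,\dots,\phi_m)$.
In iteration $t$ we write $u_i^t=u_i(\alpha^t)$ and $U^t=m^{-1/2}(u_1^t,\dots,u_m^t)$.

\subsection{Computing with distributed vectors}

A vector is \emph{distributed} if it is the sum of $k$ shares of norm $e^{O(L)}$, one held by each machine.
The vectors $u_i^t$ and $U^t$ and their partial sums over $t$ are distributed, and they are never transmitted.
In a \emph{global sum}, each machine sends a number of magnitude $e^{O(L)}$, rounded to $O(L)$ bits, and the coordinator returns the total to all machines.
This costs $O(kL)$ bits and has error at most $e^{-C'L}$, for a constant $C'$ of our choice.
``With high probability'' means with failure probability at most $e^{-C'L}$.
We take a union bound over $e^{O(L)}$ such events.
Every operation uses fresh shared randomness, so its input may depend on the past.

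\begin{lemma}\label{lem:sketch}
Let $a\ge e^{-O(L)}$. Each of the following can be done with high probability.
\begin{enumerate}
\item[(i)] \emph{Test at $a$.} For a distributed vector $z$, accept if $\|z\|\ge1.01a$ and reject if $\|z\|\le0.99a$, using $O(L)$ global sums.
\item[(ii)] \emph{Search at $a$.} For distributed $z_1,\dots,z_m$ and a known bound $B\ge\sum_i\|z_i\|^2$, report every $i$ with $\|z_i\|\ge a$ and no $i$ with $\|z_i\|<a/2$, using $O(L+L^2B/a^2)$ global sums.
\end{enumerate}
\end{lemma}

\begin{proof}
A scaled Gaussian matrix $S$ with $O(L)$ rows preserves the norms of the given vectors and of their shares to within a factor $1\pm0.005$, with high probability.
Computing $Sz$ proves (i).

For (ii), draw independent signs $\epsilon_{p,i}$ for $p\le P$ and $i\le m$. Compute $w_p=\sum_i\epsilon_{p,i}Sz_i$ with $O(PL)$ global sums, and let $\hat z_i=P^{-1}\sum_p\epsilon_{p,i}w_p$. Then
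\[
\hat z_i-Sz_i=P^{-1}\sum_p\sum_{i'\ne i}\epsilon_{p,i}\epsilon_{p,i'}Sz_{i'} ,
\]
and the products of signs in this sum are independent.
By Hoeffding's inequality in each coordinate, the sum has norm $O(\sqrt{BL/P})$ with high probability.
For a suitable $P=O(1+LB/a^2)$ the error, including rounding, is at most $a/5$.
Report $i$ if $\|\hat z_i\|\ge3a/4$.
\end{proof}

\subsection{The backward step}

Each kernel has a public weight $\lambda_i$, initially $1$, and a distributed vector $v_i$, initially $0$.
In iteration $t$ we test $U^t$ at $1.5\delta$.
The outcome determines kernel weights $\mu^t$ and a function $\bar h_t$, which is used only in the analysis.
\begin{itemize}
\item If the test accepts, then $\|U^t\|\ge\delta$ and the iteration is a \emph{uniform step}. We let $\mu^t$ be uniform and $\bar h_t(x)=\ip{U^t}{\Phi(x)}/\|U^t\|$.
\item If it rejects, then $\sum_i\|u_i^t\|^2\le4m\delta^2$ and the iteration is a \emph{kernel step}. We let $\mu_i^t=\lambda_i/\sum_{i'}\lambda_{i'}$ and $\bar h_t(x)=\sum_i\mu_i^t\ip{v_i}{\phi_i(x)}/\psi(v_i)$.
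\end{itemize}
In both cases the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\edge(\alpha,\bar h_t)\le\|u(\alpha)\|_{\mu^t}\qquad\text{for every }\alpha\in\A .
\end{equation}
At the end of a kernel step, the machines locally add $u_i^t$ to $v_i$ for every $i$.
Kernels for which $\|v_i\|$ is close to $R$ are then \emph{promoted}: we set $v_i\leftarrow0$ and $\lambda_i\leftarrow1.1\lambda_i$.

\paragraph{Finding the kernels to promote.}
Number the kernel steps $s=1,2,\dots$, and write $u_i^{(s)}$ for the vectors added in the $s$-th one.
Let $\Lambda=\lfloor\log_2T\rfloor+1$ and $a=R/(200\Lambda)$.
After kernel step $s$, consider each dyadic interval $J=\{s-2^l+1,\dots,s\}$ with $2^l$ dividing $s$.
Search at $a$ among the vectors $z_i=\sum_{s'\in J}u_i^{(s')}$.
By the triangle inequality we may take $B=4m\delta^2|J|^2$.
For each reported $i$, test $v_i$ at $0.96R$ and promote $i$ if the test accepts.

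\begin{lemma}\label{lem:monitor}
Suppose that all tests and searches succeed.
Then $\|v_i\|\le R$ at all times, and $\|v_i\|\ge0.95R$ whenever $i$ is promoted.
Finding the promotions takes $O(TL+L^6m\delta^2/\gamma^2)$ global sums in total.
\end{lemma}

\begin{proof}
Acceptance implies $\|v_i\|\ge0.95R$ and rejection implies $\|v_i\|\le0.97R$.
Fix $i$ and $s$. Let $s_0<s$ be the last earlier kernel step at which $i$ was reported, or $0$ if there is none.
After step $s_0$ we have $\|v_i\|\le0.97R$.
The steps $s_0+1,\dots,s-1$ form a disjoint union of at most $2\Lambda$ dyadic intervals.
None of them reported $i$, so each adds a vector of norm less than $a$.
Step $s$ adds a vector of norm at most $1$.
Hence $\|v_i\|\le0.98R+1\le R$.

An interval costs $O(L+L^2B/a^2)$ global sums, including the tests for its at most $4B/a^2$ reported kernels.
There are at most $2T$ intervals, $\sum_J|J|^2\le2T^2$, and $T/a=O(L^2/\gamma)$.
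Summing gives the bound.
\end{proof}

The next lemma holds however the promotions are timed within the window of Lemma~\ref{lem:monitor}.

\begin{lemma}\label{lem:edge}
If the input is $\gamma$-separable and all tests and searches succeed, then
\[
\sum_{t\le T}\edge(\alpha^t,\bar h_t)\ge0.7\,\delta T .
\]
\end{lemma}

\begin{proof}
A uniform step has edge $\|U^t\|\ge\delta$.
Suppose that there are $q$ kernel steps, with edges $e_1,\dots,e_q$.
Let $W_s$ and $Y_s$ be the values of $\sum_i\lambda_i$ and $\sum_i\lambda_i(\psi(v_i)-r)$ after $s-1$ kernel steps and their promotions.
The Hessian of $\psi$ is at most $1/r$ times the identity, so for $\|u\|\le1$,
\[
\ip vu/\psi(v)\ge\psi(v+u)-\psi(v)-10/R .
\]
A promotion of $i$ raises $W$ by $0.1\lambda_i$ and lowers $Y$ by $\lambda_i(\psi(v_i)-r)\ge0.9R\lambda_i$. Therefore
\[
e_s\ge\frac{Y_{s+1}-Y_s}{W_s}+9R\,\frac{W_{s+1}-W_s}{W_s}-\frac{10}R .
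\]
We have $Y_1=0$ and $Y_s\ge0$, and $W_s$ is nondecreasing.
Summation by parts thus gives $\sum_s(Y_{s+1}-Y_s)/W_s\ge0$.
Using $x-1\ge\ln x$ and $R\ge100/\delta$, we obtain
\begin{equation}\label{eq:gain}
\sum_{s\le q}e_s\ge9R\ln(W_{q+1}/m)-0.1\,\delta T .
\end{equation}
The logarithm is nonnegative.
If $q<T/10$, the uniform steps contribute at least $0.9\delta T$ and we are done.

Otherwise, apply \eqref{eq:promise} to the average of $\alpha^t$ over the kernel steps.
Some $i$ has $\|\sum_su_i^{(s)}\|\ge\gamma q$.
The promotions of $i$ cut this sum into pieces of norm at most $R$, so $i$ is promoted at least $\gamma q/R-1$ times.
Since $9\ln1.1>0.85$ and $q\ge T/10$,
\[
9R\ln(W_{q+1}/m)\ge0.85\gamma q-9R\ln(em)=0.85\gamma q-0.0045\gamma T\ge0.8\gamma q .
\]
By \eqref{eq:gain}, the total edge is at least $0.8\gamma q+\delta(T-q)-0.1\delta T\ge0.7\delta T$.
\end{proof}

\subsection{The forward step}

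No machine knows $\bar h_t$, but one global sum gives all of them an unbiased estimate of it.
Draw a standard Gaussian vector $\zeta$ and a standard Gaussian number $\zeta_0$. In a kernel step, also draw $i\sim\mu^t$. Define
\begin{equation}\label{eq:h}
h_t(x)=\sqrt{\pi/2}\cdot
\begin{cases}
\sign\big(\ip\zeta{U^t}\big)\,\ip\zeta{\Phi(x)}&\text{in a uniform step,}\\
\sign\big(\ip\zeta{v_i}+r\zeta_0\big)\,\ip\zeta{\phi_i(x)}&\text{in a kernel step.}
\end{cases}
\end{equation}
Only the sign requires communication.
Its argument is a centered Gaussian with standard deviation at least $\delta$ when the tests succeed, so with high probability rounding changes no sign.
We may therefore analyze the protocol with exact signs.

For $w\ne0$ we have $\E[\sign(\ip\zeta w)\zeta]=\sqrt{2/\pi}\,w/\|w\|$.
Taking $w=U^t$ or $w=(v_i,r)$ shows that $h_t(x)$ has mean $\bar h_t(x)$ given the past.
Moreover, $|h_t(x_j)|$ and $|\edge(\alpha^t,h_t)|$ are, given the past and $i$, absolute values of centered Gaussians of variance at most $\pi/2$.
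These variables are thus conditionally subgaussian with an absolute constant.
With high probability, all $|h_t(x_j)|$ are at most some $H=O(\sqrt L)$.

Within each class we take $\alpha_j^t$ proportional to $\exp(-\eta y_j\sum_{t'<t}h_{t'}(x_j))$, with $\eta=H^{-1}\sqrt{2\ln n/T}$.
To normalize, each machine sends the rounded logarithms of its two partial sums.
The coordinator assigns it an $O(L)$-bit mass for each class that it holds, so that the masses of each class add up to exactly $1/2$.
The machine divides each mass proportionally among its examples.
This costs $O(kL)$ bits.
The resulting $\alpha^t$ lies in $\A$ and is within $e^{-C'L}$ of the ideal weighting in $\ell_1$.

\subsection{Extracting the solution}

Let $F=T^{-1}\sum_th_t$ and $\mu=T^{-1}\sum_t\mu^t$.
Both are determined by the shared randomness and the numbers returned to every machine.

\begin{lemma}\label{lem:extract}
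On a $\gamma$-separable input, with probability at least $0.99$,
\[
\min_{y_j=1}F(x_j)-\max_{y_j=-1}F(x_j)\ge\delta\qquad\text{and}\qquad\mar(\mu)\ge\delta/2 .
\]
\end{lemma}

\begin{proof}
Exponential weights over at most $n$ experts, with payoffs in $[-H,H]$ and our $\eta$, has regret $O(H\sqrt{T\ln n})$~\cite{fs}.
Applying this to each class, with $C$ large, gives
\[
\min_{\alpha\in\A}\edge(\alpha,F)\ge T^{-1}\sum_t\edge(\alpha^t,h_t)-\delta/20 .
\]
Let $\bar F=T^{-1}\sum_t\bar h_t$.
By Azuma's inequality for subgaussian martingale differences, with high probability,
\[
\Big|T^{-1}\sum_t\edge(\alpha^t,h_t-\bar h_t)\Big|\le\delta/20
\qquad\text{and}\qquad
\max_j|F(x_j)-\bar F(x_j)|\le\delta/20 .
\]
Lemma~\ref{lem:edge} now gives $\min_\alpha\edge(\alpha,F)\ge0.6\delta$.
This minimum is half the gap in the first claim.
For the second claim, \eqref{eq:cs} and the concavity of the square root give, for every $\alpha\in\A$,
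\[
0.55\delta\le\edge(\alpha,\bar F)\le T^{-1}\sum_t\|u(\alpha)\|_{\mu^t}\le\|u(\alpha)\|_\mu .\qedhere
\]
\end{proof}

Finally, each machine sends its extreme values of $F$ on the two classes, to accuracy $\delta/10$.
The coordinator returns a threshold inside the gap.

\subsection{Putting it all together}

\begin{algorithm}[h]
\footnotesize
\caption{\textsc{ShardedMKL}}\label{alg:main}
\begin{algorithmic}
\REQUIRE $\gamma$, $\delta$
\STATE $\lambda_i\leftarrow1$ and $v_i\leftarrow0$ for all $i$
\FOR{$t=1,\dots,T$}
\STATE Compute $\alpha^t$ from $h_1,\dots,h_{t-1}$
\STATE Test $U^t$ at $1.5\delta$ to choose the type of step, and set $\mu^t$
\STATE Draw $h_t$ by \eqref{eq:h}
\IF{this is a kernel step}
\STATE $v_i\leftarrow v_i+u_i^t$ for all $i$
\STATE Search the dyadic intervals that end here, test the reported kernels, and promote those accepted
\ENDIF
\ENDFOR
\STATE Return $\mu$, $F$ and a threshold for $F$
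\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $0<\gamma\le1$ and $0\le\beta\le\gamma/2$.
There is a shared-randomness protocol of cost
\[
\tO\Big(k\Big(\frac{\sqrt m}\gamma+\frac1{\gamma^2}+\frac{m\beta^2}{\gamma^2}\Big)\Big)
\]
that, on every $\gamma$-separable input and with probability at least $0.99$, produces a common classifier with no training error and weights $\mu$ with $\mar(\mu)\ge\beta$.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:main} with $\delta=\min\{\gamma,\max\{2\beta,(\gamma^2/m)^{1/4}\}\}$.
Since $\delta\ge2\beta$, correctness follows from Lemma~\ref{lem:extract}.
Apart from promotions, an iteration costs $O(kL^2)$ bits.
By Lemma~\ref{lem:monitor} the total is $\tO(k(\delta^{-2}+m\delta^2/\gamma^2))$, and we abort any run that exceeds this budget.
Finally, $\delta^{-2}\le\gamma^{-2}+\sqrt m/\gamma$ and $m\delta^2/\gamma^2\le4m\beta^2/\gamma^2+\sqrt m/\gamma$.
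\end{proof}

\paragraph{Rounds.}
An iteration takes a constant number of rounds, so there are $\tO(\delta^{-2})$ in all.
For $\beta=\gamma/2$, the protocol uses $\tO(1/\gamma^2)$ rounds and $\tO(k(m+1/\gamma^2))$ bits.

\section{Lower Bounds}

In this section $\gamma\le\gamma_0$, for a small absolute constant $\gamma_0$.
We use \emph{block kernels}: an example consists of $m$ blocks in the unit ball of $\R^d$, and $\phi_i$ reads block $i$.
We take $d=\lceil C\gamma^{-2}\ln(m/\gamma)\rceil$ for a large constant $C$, and write $c=1/(2\sqrt d)$.
All hard inputs have $(m/\gamma)^{O(1)}$ examples.
On them, Theorem~\ref{thm:upper} therefore matches the bounds below up to powers of $\log(m/\gamma)$.

We extend protocols arbitrarily to inputs that violate the norm bound.
Our estimates hold for each value of the shared randomness, which we fix and average over at the end.
We may also let every machine see the whole transcript.
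A protocol of cost $b$ has at most $2^b$ transcripts, and the inputs that lead to a given transcript form a product set.

\subsection{Hiding one kernel}

Let $Z\in(\R^d)^m$ and $G\in\R^d$ be standard Gaussian, and let $I$ be uniform on $\{1,\dots,m\}$, all independent.
For $s\in(0,1]$ put $\rho=\sqrt{1-s}$, and obtain $Z'$ from $Z$ by replacing block $I$ with $\rho Z_I+\sqrt s\,G$.
Each machine is designated positive or negative.
Machine $a$ has its own standard Gaussian noise $g_a$.
In the \emph{null} experiment it observes $Z+\sigma g_a$.
In the \emph{planted} experiment, the negative machines observe $Z'+\sigma g_a$ instead.

\begin{lemma}\label{lem:hidden}
For every protocol of cost $b$, with private randomness allowed, the laws of the pair $(I,\text{transcript})$ in the two experiments are within total variation distance $\sqrt{2sb/(\sigma^2m)}$.
\end{lemma}

\begin{proof}
If machine $a$ observes $z_a+\sigma g_a$, then transcript $\tau$ has probability $\prod_ap_{a,\tau}(z_a)$.
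Here $p_{a,\tau}(z)=\E\chi_{a,\tau}(z+\sigma g)$ for a function $\chi_{a,\tau}$ with values in $[0,1]$.
Discard the transcripts for which some factor vanishes identically. The remaining factors are smooth and positive.
Let $P_{z,z'}$ be the law of the transcript when the positive machines have center $z$ and the negative ones have center $z'$.
Put $f(z)=(\sqrt{P_{z,z}(\tau)})_\tau$.

\paragraph{The gradient of $f$.}
For one factor $p$ we have $\nabla\ln p=\E[\chi g]/(\sigma p)$.
For a unit vector $w$ and $t>0$, Jensen's inequality under the density $\chi/p$ gives $\exp(t\,\E[\chi\ip gw]/p)\le e^{t^2/2}/p$.
Optimizing over $t$ and $w$ yields $\|\nabla\ln p\|^2\le2\sigma^{-2}\ln(1/p)$.
For $a\ne a'$, differentiating the identity $\sum_\tau\prod_ap_{a,\tau}(z_a)=1$ in $z_a$ and in $z_{a'}$ gives
\[
\sum_\tau P_{z,z}(\tau)\ip{\nabla\ln p_{a,\tau}(z)}{\nabla\ln p_{a',\tau}(z)}=0 .
\]
The cross terms thus vanish, and
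\[
\|\nabla f(z)\|^2=\frac14\sum_\tau P_{z,z}(\tau)\sum_a\|\nabla\ln p_{a,\tau}(z)\|^2
\le\frac1{2\sigma^2}\sum_\tau P_{z,z}(\tau)\ln\frac1{P_{z,z}(\tau)}\le\frac b{2\sigma^2},
\]
where $\|\nabla f\|^2$ is the sum of the squares of all partial derivatives.

\paragraph{Moving one block.}
Expand $f$ in Hermite polynomials and use $1-\rho^l\le l(1-\rho)\le ls$.
Given $I=i$, this shows that $\E\|f(Z)-f(Z')\|^2\le2s\,\E\|\nabla_if(Z)\|^2$, where $\nabla_i$ differentiates in block $i$.
Averaging over $i$ gives $\E\|f(Z)-f(Z')\|^2\le sb/(\sigma^2m)$.

\paragraph{Moving only the negative machines.}
Let $h^2(P,P')=1-\sum_\tau\sqrt{P(\tau)P'(\tau)}$, and factor $P_{z,z'}(\tau)=A_\tau(z)B_\tau(z')$.
The inequality $A_\tau(z)+A_\tau(z')\ge2\sqrt{A_\tau(z)A_\tau(z')}$ gives, as in~\cite{bjks},
\[
h^2(P_{z,z},P_{z,z'})+h^2(P_{z',z},P_{z',z'})\le2h^2(P_{z,z},P_{z',z'})=\|f(z)-f(z')\|^2 .
\]
Total variation distance is at most $\sqrt{2h^2}$.
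Averaging over $(I,Z,Z')$ completes the proof.
\end{proof}

\paragraph{Separability of the planted inputs.}
Unless stated otherwise we take $s=25\gamma^2$.
By Gaussian concentration and the choice of $d$, the following hold together with probability at least $0.99$, for any $(m/\gamma)^{O(1)}$ vectors in $\R^d$.
\begin{enumerate}
\item[(a)] Each vector with i.i.d.\ $N(0,\nu^2)$ entries has norm $(1\pm0.01)\nu\sqrt d$.
\item[(b)] Each vector that is independent of $G$ and has norm at most $1$ has inner product at most $\gamma/10$ in absolute value with $G/\|G\|$.
\end{enumerate}
In each Gaussian construction below, (a) puts all blocks in the unit ball.
Block $I$ of a positive example is a vector as in (b).
Block $I$ of a negative example is such a vector plus $c\sqrt{s'}\,G$, for some $s'\ge0.96s$.
This shift has length at least $2.4\gamma$, so kernel $I$ alone has margin at least $\gamma$.

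\subsection{The cost of a common classifier}

\begin{theorem}\label{thm:class}
Let $\gamma\le\gamma_0$ and $2\le k\le\sqrt m/\gamma$.
Suppose that, on every $\gamma$-separable input for the block kernels, a protocol produces with probability at least $2/3$ a common classifier, of any form, that errs on at most a third of the examples.
Then its cost is $\Omega(k(\sqrt m/\gamma+1/\gamma^2))$.
\end{theorem}

\begin{proof}
Let $b$ be the cost and $Q=\sqrt m/\gamma$. Note that $Q\ge1/\gamma_0$ is large.
In every run some link carries at most $b/k$ bits, so at most $2k\cdot2^{b/k}$ different classifiers can be produced.

Suppose that $b\le10^{-4}kQ$, and let $n_0=\lceil Q/(100k)\rceil$.
Designate $\lfloor k/2\rfloor$ machines positive and $\lfloor k/2\rfloor$ negative. A leftover machine gets no data.
Each designated machine holds $n_0$ independent examples $c(z+g)$ with its own label, where $z$ is its center ($Z$ or $Z'$) and $g$ is standard Gaussian.
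A Gaussian sample can be generated from its sample mean using private randomness.
Lemma~\ref{lem:hidden} therefore applies with $\sigma^2=1/n_0$.

In the planted experiment the input is $\gamma$-separable with probability at least $0.99$, so the protocol succeeds with probability at least $0.65$.
In the null experiment, given $Z$, both classes have the same distribution.
There are $n'\ge Q/200$ examples, half in each class.
By Hoeffding's inequality, a fixed classifier errs on at most a third of them with probability at most $e^{-n'/18}$.
The protocol thus succeeds with probability at most $2k\cdot2^{b/k}e^{-Q/3600}\le0.05$.

Append to the transcript each machine's number of errors.
This adds at most $kn_0$ bits and makes success a function of the transcript.
By Lemma~\ref{lem:hidden}, the square of the difference between the two success probabilities is at most
\[
\frac{50(b+kn_0)n_0}{Q^2}\le50\Big(1.01\cdot10^{-4}+10^{-4}+\frac2Q\Big)\le0.04 .
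\]
This is a contradiction, so $b=\Omega(kQ)$.

It remains to treat the case $1/\gamma^2\ge Q$, in which $k\le1/\gamma^2$.
Give one machine $N=\lfloor1/\gamma^2\rfloor$ examples that are orthonormal in the first block, with independent random labels.
This input is $\gamma$-separable whenever both labels occur.
The success probability is at most $2k\cdot2^{b/k}e^{-N/18}$, which forces $b=\Omega(kN)$.
\end{proof}

\paragraph{One kernel per feature.}
The square root already appears for $d=1$, $k=2$ and $\gamma=10^{-3}$.
Repeat the first argument with $s=1$ and examples $(z+g/\sqrt{C\ln m})/4$, with each coordinate clipped to $[-1,1]$.
For $n_0\le m$ and large $C$, with probability at least $0.95$ we have $|Z_I|,|Z'_I|\le3$ and $|Z_I-Z'_I|\ge0.02$, and all noise terms in coordinate $I$ are below $0.005$.
The planted input is then $\gamma$-separable.
Now $\sigma^2=1/(Cn_0\ln m)$.
Taking $n_0$ to be a small multiple of $\sqrt{m/\ln m}$ rules out $b\le n_0/100$ for large $m$.
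Hence $\Omega(\sqrt{m/\ln m})$ bits are necessary.

\subsection{The cost of beating the uniform kernel}\label{sec:weights}

Independent noise hides the good kernel, but it also gives every other kernel some margin.
It therefore cannot show that a small target $\beta$ is expensive.
We will use noise that lies inside the positive polytope, so that it creates no margin, and that nevertheless looks independent to a short protocol.
The next lemma supplies one summand of this noise.

\begin{lemma}\label{lem:list}
Let $N\ge2$, and let $H_1,\dots,H_\ell,g$ be independent standard Gaussian vectors of any dimension.
One machine holds $(H_1,\dots,H_\ell)$.
The other holds either $g$, or $N^{-1/2}H_l+(1-1/N)^{1/2}g$ for a uniformly random $l$.
For a protocol of cost $b$, the laws of the transcript in the two cases are within total variation distance $2^{b/N}\sqrt{2b/\ell}$.
\end{lemma}

\begin{proof}
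Let $P_0$ and $P_1$ be the two laws.
Consider a transcript $\tau$ whose input set $A\times B$ has sides of Gaussian measure $p_A,p_B>0$, so that $P_0(\tau)=p_Ap_B$.
In this proof, densities, norms and inner products of functions refer to Gaussian measure.
Let $f_l$ be the density of $H_l$ conditioned on $A$.
Let $w(x)$ be $1/p_B$ times the probability that $N^{-1/2}x+(1-1/N)^{1/2}g\in B$.
Then $w\ge0$ and $\E w=1$, so
\[
1-\frac{P_1(\tau)}{P_0(\tau)}=\frac1\ell\sum_l\ip{1-f_l}w\le\frac{\|w\|_2}\ell\sum_l\|(1-f_l)_+\|_2 .
\]
Nelson's hypercontractive inequality~\cite{nelson} states that Gaussian smoothing with correlation $N^{-1/2}$ is a contraction from $L^{1+1/N}$ to $L^2$.
It gives $\|w\|_2\le p_B^{-1/N}$.
Next, $(1-t)_+^2\le2(t\ln t-t+1)$ for $t\ge0$.
Since relative entropy with respect to a product measure is superadditive,
\[
\sum_l\|(1-f_l)_+\|_2^2\le2\sum_l\E[f_l\ln f_l]\le2\ln(1/p_A).
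\]
Using $p_A,p_B\ge P_0(\tau)$ and the Cauchy--Schwarz inequality, first over $l$ and then over $\tau$, we get
\[
\sum_\tau(P_0(\tau)-P_1(\tau))_+\le\sqrt{\frac2\ell}\,
\Big(\sum_\tau P_0(\tau)\ln\frac1{P_0(\tau)}\Big)^{1/2}\Big(\sum_\tau P_0(\tau)^{1-2/N}\Big)^{1/2}.
\]
There are at most $2^b$ transcripts, so the two sums are at most $b$ and $2^{2b/N}$.
\end{proof}

\begin{theorem}\label{thm:weights}
There is a constant $C_0$ with the following property.
Let $k=2$, $\gamma\le\gamma_0$ and $C_0\gamma/\sqrt m\le\beta\le\gamma/2$.
Suppose that, on every $\gamma$-separable input for the block kernels, a protocol produces with probability at least $2/3$ weights $\mu$ with $\mar(\mu)\ge\beta$.
Then its cost is
\[
\Omega\Big(\frac{m\beta^2}{\gamma^2}+\frac{\sqrt m}\gamma+\frac1{\gamma^2}\Big).
\]
\end{theorem}

\begin{proof}
Let $b$ be the cost. One machine is positive and the other negative.
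Let $\mathcal E$ be the event $\mu_I\ge\beta^2/(5\gamma^2)$.
In a null experiment $I$ is independent of $\mu$, so Markov's inequality gives
\begin{equation}\label{eq:null}
\Pr\nolimits_{\rm null}(\mathcal E)\le5/C_0^2\le0.05 .
\end{equation}

\paragraph{The first term.}
Take $\sigma=\beta$, and let each machine hold one example, equal to $c$ times its observation.
In the planted experiment, (a) gives $\|u_i\|^2\le\beta^2/7$ for $i\ne I$ and $\|u_I\|^2\le(\beta^2+s)/7$.
Thus $\mar(\mu)\ge\beta$ forces $\mu_I\ge6\beta^2/s$, and $\mathcal E$ has probability at least $0.65$.
Lemma~\ref{lem:hidden} and \eqref{eq:null} give $b=\Omega(m\beta^2/\gamma^2)$.

\paragraph{The second term.}
Let $N=\lfloor\sqrt m/(100\gamma)\rfloor\ge2$ and $\sigma^2=1/(32N)$, and suppose that $b\le N$.
Let $X$ and $Y$ be the observations of the positive and negative machines in the planted experiment.
Put $\theta=1/(1+\sigma^2)$ and $\nu^2=1/\theta-\theta\le2\sigma^2$.
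Comparing covariances shows that $(I,X,Y)$ has the same law if we draw $I$ and $X$ first and then set
\begin{equation}\label{eq:Y}
Y_i=\theta X_i+\nu\xi_i\quad(i\ne I),\qquad Y_I=\rho\theta X_I+\sqrt{s\theta}\,G+\nu\xi_I ,
\end{equation}
where $\xi\in(\R^d)^m$ and $G\in\R^d$ are now fresh standard Gaussians.

Let $K=\lceil2N\ln(100md)\rceil$ and $\ell=3200NK^2$.
The positive machine privately draws $K$ lists, each consisting of $\ell$ standard Gaussians $H_{j,1},\dots,H_{j,\ell}\in(\R^d)^m$.
With $e_p$ denoting the coordinate vectors, its examples are
\[
c(\theta X+H_{j,l})\quad(j\le K,\ l\le\ell)\qquad\text{and}\qquad c(\theta X\pm e_p)\quad(p\le md).
\]
The negative machine holds the single example $cY$.
By Lemma~\ref{lem:hidden} and \eqref{eq:null},
\[
\Pr(\mathcal E)\le0.05+40\gamma N/\sqrt m\le0.45 .
\]

We now move the noise $\xi$ into the positive polytope, one summand at a time.
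Draw independent uniform indices $l_1,\dots,l_K$ and a standard Gaussian $g$.
With $\omega_t=(1-1/N)^{t/2}$, define
\[
\xi^{(t)}=\sum_{j\le t}\frac{\omega_{j-1}}{\sqrt N}H_{j,l_j}+\omega_tg\qquad(0\le t\le K).
\]
Each $\xi^{(t)}$ is standard Gaussian and independent of $(I,X,G)$.
Experiment $t$ uses $\xi^{(t)}$ in place of $\xi$ in \eqref{eq:Y}, so experiment $0$ is the one just analyzed.

To compare experiments $t-1$ and $t$, condition on $I$, $X$, $G$, all lists except list $t$, and $l_1,\dots,l_{t-1}$.
The positive input is then a function of list $t$.
The negative input is a fixed function of a vector that equals $g$ in experiment $t-1$ and $N^{-1/2}H_{t,l_t}+(1-1/N)^{1/2}g$ in experiment $t$.
By Lemma~\ref{lem:list}, $\Pr(\mathcal E)$ changes by at most $2\sqrt{2N/\ell}=0.05/K$.
Hence $\Pr(\mathcal E)\le0.5$ in experiment $K$.

On the other hand, $\sum_j\omega_{j-1}/\sqrt N\le2\sqrt N$ and $\nu\le1/(4\sqrt N)$.
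Also $\omega_K\le1/(100md)$, so $\omega_K\|g\|_1\le1$ with probability at least $0.99$.
In that case $\nu\xi^{(K)}$ is a nonnegative combination of the vectors $H_{j,l}$ and $\pm e_p$ with total weight at most $3/4$.
Dividing the remaining weight equally between $e_1$ and $-e_1$ shows that $c(\theta X+\nu\xi^{(K)})$ lies in the convex hull of the positive examples.
The corresponding $\alpha\in\A$ has
\[
u_i(\alpha)=0\quad(i\ne I),\qquad u_I(\alpha)=\tfrac c2\big((1-\rho)\theta X_I-\sqrt{s\theta}\,G\big).
\]
By (a), $\|u_I(\alpha)\|^2\le s/7$.
Thus $\mar(\mu)\ge\beta$ forces $\mu_I\ge7\beta^2/s$, which implies $\mathcal E$.
By (a) and (b), with $s'=s\theta$, the input is $\gamma$-separable.
Therefore $\Pr(\mathcal E)\ge2/3-0.02$ in experiment $K$, a contradiction.

\paragraph{The third term.}
Now let $N=\lfloor1/(4\gamma^2)\rfloor$.
We may assume that $N\ge m$, since otherwise the second term dominates the third up to a constant.
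Deciding with error $1/3$ whether sets $S_+,S_-\subseteq\{1,\dots,N\}$ held by two parties intersect takes $\Omega(N)$ bits, even if $|S_+\cap S_-|\le1$ is promised~\cite{razborov}.
Two extra bits dispose of empty sets.

Let $i(j)\in\{1,\dots,m\}$ be congruent to $j$ modulo $m$, and let $e_0,\dots,e_N\in\R^d$ be orthonormal.
For each $j\in S_y$, the holder of $S_y$ creates an example with label $y$.
Its block $i(j)$ is $(e_j+yN^{-1/2}e_0)/\sqrt2$, and its other blocks are $e_j/\sqrt2$.
The vector
\[
\frac1{\sqrt2}\Big(e_0+N^{-1/2}\sum_{j\in S_+\setminus S_-}e_j-N^{-1/2}\sum_{j\in S_-\setminus S_+}e_j\Big)
\]
has norm at most $1$.
It achieves margin at least $1/(2\sqrt N)\ge\gamma$ in every block if the sets are disjoint, and in block $i(j^*)$ if they meet in $j^*$.

In the latter case, putting $\alpha$ on the two examples for $j^*$ gives $\mar(\mu)^2\le\mu_{i(j^*)}/(2N)$.
Success then implies $\mu_{i(j^*)}\ge2N\beta^2\ge C_0^2/(4m)$.
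At most $4m/C_0^2$ kernels have such a weight, and each corresponds to at most $2N/m$ elements.
The parties can check all these elements with $8N/C_0^2+O(1)$ more bits.
For large $C_0$ it follows that $b=\Omega(N)$.
\end{proof}

\section{Conclusions and Future Work}

For hard-margin MKL with shared randomness, $\gamma\le\gamma_0$ and $2\le k\le\sqrt m/\gamma$, a common classifier costs $\widetilde\Theta(k(\sqrt m/\gamma+1/\gamma^2))$ bits in the worst case.
The square root comes from the same balance in both directions.
Resolving the polytopes to scale $\delta$ under the uniform kernel costs about $1/\delta^2$ bits per machine, and locating a good kernel at that resolution costs about $m\delta^2/\gamma^2$.

Several questions remain.
Our bounds for kernel weights are tight only for two machines and margins up to $\gamma/2$.
We have not treated sharding by kernels, nor tried to reduce the logarithmic factors.
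The protocol with the fewest bits also uses many rounds, and the trade-off between the two is the next thing to understand for a bulk synchronous implementation.

{\small
\begin{thebibliography}{99}
\bibitem{acharya} J.~Acharya, C.~De~Sa, D.~Foster and K.~Sridharan. Distributed learning with sublinear communication. ICML, 2019.
\bibitem{balcan} M.-F.~Balcan, A.~Blum, S.~Fine and Y.~Mansour. Distributed learning, communication complexity and privacy. COLT, 2012. arXiv:1204.3514.
\bibitem{bjks} Z.~Bar-Yossef, T.~S.~Jayram, R.~Kumar and D.~Sivakumar. An information statistics approach to data stream and communication complexity. \emph{J. Comput. Syst. Sci.} 68, 2004.
\bibitem{bho} L.~P.~Barnes, Y.~Han and A.~\"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{JMLR} 21, 2020.
\bibitem{bennett} K.~Bennett and E.~Bredensteiner. Duality and geometry in SVM classifiers. ICML, 2000.
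\bibitem{bgmnw} M.~Braverman, A.~Garg, T.~Ma, H.~Nguyen and D.~Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.
\bibitem{bkms} M.~Braverman, G.~Kol, S.~Moran and R.~Saxena. Near optimal distributed learning of halfspaces for two parties. COLT, 2021.
\bibitem{ccf} M.~Charikar, K.~Chen and M.~Farach-Colton. Finding frequent items in data streams. ICALP, 2002.
\bibitem{chw} K.~Clarkson, E.~Hazan and D.~Woodruff. Sublinear optimization for machine learning. \emph{J. ACM} 59, 2012. arXiv:1010.4408.
\bibitem{daume} H.~Daum\'e~III, J.~Phillips, A.~Saha and S.~Venkatasubramanian. Efficient protocols for distributed classification and optimization. ALT, 2012. arXiv:1204.3523.
\bibitem{fs} Y.~Freund and R.~Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{J. Comput. Syst. Sci.} 55, 1997.
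\bibitem{hadar} U.~Hadar, J.~Liu, Y.~Polyanskiy and O.~Shayevitz. Communication complexity of estimating correlations. STOC, 2019.
\bibitem{ivkin} N.~Ivkin, D.~Rothchild, E.~Ullah, V.~Braverman, I.~Stoica and R.~Arora. Communication-efficient distributed SGD with sketching. NeurIPS, 2019.
\bibitem{jin} Y.~Jin, L.~Huang and J.~Li. SVM via saddle point optimization: new bounds and distributed algorithms. arXiv:1705.07252, 2017.
\bibitem{kane} D.~Kane, R.~Livni, S.~Moran and A.~Yehudayoff. On communication complexity of classification problems. COLT, 2019.
\bibitem{lanckriet} G.~Lanckriet, N.~Cristianini, P.~Bartlett, L.~El~Ghaoui and M.~Jordan. Learning the kernel matrix with semidefinite programming. \emph{JMLR} 5, 2004.
\bibitem{moeller} J.~Moeller, P.~Raman, A.~Saha and S.~Venkatasubramanian. A geometric algorithm for scalable multiple kernel learning. arXiv:1206.5580, 2012.
\bibitem{nelson} E.~Nelson. The free Markoff field. \emph{J. Funct. Anal.} 12, 1973.
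\bibitem{razborov} A.~Razborov. On the distributional complexity of disjointness. \emph{Theoret. Comput. Sci.} 106, 1992.
\bibitem{shamir} O.~Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NIPS, 2014.
\bibitem{valiant} L.~Valiant. A bridging model for parallel computation. \emph{Commun. ACM} 33, 1990.
\bibitem{vww} S.~Vempala, R.~Wang and D.~Woodruff. The communication complexity of optimization. SODA, 2020.
\end{thebibliography}
}

\end{document}
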